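# A short proof of the convergence rates of stochastic linearized generalized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic linearized generalized alternating direction method of multipliers (SLG-ADMM) solves two-block convex programs from noisy gradients. Hu, Guo, and Han derived its convergence rates from a pathwise bound on the ergodic primal-dual gap, which they proved by a calculation with three block matrices. We prove that bound, with the same constants and hypotheses, without this calculation. Each subproblem is tested against the multiplier that already appears in its optimality condition. The coupling between the blocks then telescopes, and the relaxation factor is handled by expanding one square. The same estimate yields the expected rates $\mathcal O(N^{-1/2})$ for convex problems and $\mathcal O(\ln N/N)$ for strongly convex problems. We also prove the high probability bounds from first principles. In the strongly convex case we obtain $\mathcal O(\ln N/N)$ in place of $\mathcal O((\ln N)^2/N)$, with no boundedness assumption.

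**Keywords:** Generalized ADMM; stochastic approximation; primal-dual gap; expected convergence rate; high probability bound

## 1. Introduction

The subject of this paper is the convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^{n_1}$ and $\mathcal Y\subseteq\mathbb R^{n_2}$ are closed and convex, $b\in\mathbb R^n$, and $A,B$ are matrices of matching sizes. The convex function $\theta_2$ may be nonsmooth and may take the value $+\infty$. The convex function $\theta_1$ is smooth, but it is accessible only through an oracle returning an unbiased estimate $G(x,\xi)$ of $\nabla\theta_1(x)$.

When exact information is available, (1) can be solved by the alternating direction method of multipliers (ADMM), or by the generalized ADMM of Eckstein and Bertsekas (1992), which has a relaxation factor $\alpha\in(0,2)$. Ergodic rates for the latter have been proved through variational inequalities (Fang *et al.*, 2015, in the line of He and Yuan, 2012) and through the hybrid proximal extragradient framework (Adona *et al.*, 2017, who also allow $\alpha=2$). Davis and Yin (2014) obtain them by passing to a splitting method for the dual problem, and Sun (2016) estimates the gap of related relaxed schemes directly. Lu and Yang (2023) give a very short proof for ADMM without relaxation by viewing it as a proximal point method.

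Stochastic versions with $\alpha=1$ were studied by Ouyang *et al.* (2013) and Gao *et al.* (2018). Hu *et al.* (2024) combined noisy gradients, linearization, and relaxation in SLG-ADMM. Their main theorem, inequality (20) of their paper, bounds the gap of the averaged iterate on every sample path. Theirs is the only earlier proof of this theorem that we know.

That proof, like those of Fang *et al.* and Adona *et al.*, rewrites the optimality conditions of both subproblems in terms of one auxiliary multiplier $\tilde\lambda^k$. The rewriting creates cross terms. To control them, Hu *et al.* introduce three block matrices, verify a factorization relating them, apply a four-point identity, and evaluate a further block product.

We show that all these steps can be dropped. The $y$-subproblem is left with its own multiplier $\lambda^{k+1}$. The cost is a single inner product, and the same inner product occurs with the opposite sign at the next iteration. This observation is Lemma 2, and its proof takes a few lines. The rest of the proof of the main theorem is the usual estimate for a proximal gradient step.

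Several ingredients are not new. The vector $\lambda+\beta By$ is the Douglas–Rachford variable of Eckstein and Bertsekas (1992); see Lin *et al.* (2026) for a recent use. Absorbing the noise by Young's inequality is standard (Lan, 2012). The passage from the gap to the objective error, the constraint violation, and the distance to the solution follows Hu *et al.* The sources of the probabilistic ideas are given in Subsection 3.2. No result of these papers is assumed in our proofs.

Section 2 recalls the algorithm and its hypotheses. Section 3 proves the main theorem (Theorem 4), then derives the bounds in expectation and in probability. Section 4 concludes.

**Notation.** *We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_P^2=v^TPv$ for symmetric $P$. The relation $P\succeq P'$ means that $P-P'$ is positive semidefinite. We put $u=(x,y)$, $w=(x,y,\lambda)$, $\theta(u)=\theta_1(x)+\theta_2(y)$, and $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^n$. Indices and accents on $u$ and $w$ carry over to their components.*

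## 2. Stochastic Linearized Generalized ADMM

We begin with the method and then collect the few facts needed to analyze it.

> **Algorithm 1: SLG-ADMM** (Hu *et al.*, 2024)
>
> Fix $w^0\in\Omega$, $\beta>0$, $\alpha\in(0,2]$, and symmetric matrices $G_{1,k}\succ0$ and $G_2\succeq0$. For $k=0,1,\dots$, draw a fresh sample $\xi^k$ and set
>
> $$\begin{aligned}
> x^{k+1}&=\arg\min_{x\in\mathcal X}\Big\{G(x^k,\xi^k)^T(x-x^k)-(\lambda^k)^TAx+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|^2_{G_{1,k}}\Big\},\\
> r^k&=Ax^{k+1}+By^k-b,\\
> y^{k+1}&\in\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)-(\lambda^k)^TBy+\tfrac\beta2\|\alpha r^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|^2_{G_2}\Big\},\\
> \lambda^{k+1}&=\lambda^k-\beta\big(\alpha r^k+B(y^{k+1}-y^k)\big).
> \end{aligned}$$

This is the original scheme, because $\alpha r^k+B(y-y^k)=\alpha Ax^{k+1}+(1-\alpha)(b-By^k)+By-b$. Its output is the average

$$\bar w_N=\frac1{N+1}\sum_{t=0}^N\tilde w^t,\qquad\text{where }\ \tilde w^k=(x^{k+1},y^{k+1},\tilde\lambda^k),\quad\tilde\lambda^k=\lambda^k-\beta r^k.$$

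Let $F(w)=(-A^T\lambda,\,-B^T\lambda,\,Ax+By-b)$. The gap of $w'$ relative to $w$ is

$$\Gamma(w',w)=\theta(u')-\theta(u)+(w'-w)^TF(w),$$

which is convex in $w'$.

Both subproblems will be treated with the following familiar form of first-order optimality.

**Proposition 1.** *Let $\varphi$ be convex and $f$ differentiable. Suppose that $v^+$ minimizes $\varphi(v)+f(v)+\frac12\|v-v^0\|_P^2$ over a convex set $\mathcal C$, with $\varphi(v^+)$ finite. Then, for all $v\in\mathcal C$,*

$$\varphi(v^+)-\varphi(v)+\nabla f(v^+)^T(v^+-v)\le\tfrac12\big(\|v^0-v\|_P^2-\|v^+-v\|_P^2-\|v^+-v^0\|_P^2\big).$$

*Proof.* Compare the objective at $v^+$ and at $v^++s(v-v^+)$, use the convexity of $\varphi$, divide by $s$, and let $s\downarrow0$. This bounds the left side by $(v-v^+)^TP(v^+-v^0)$, which equals the right side. □

Let $\delta^k=G(x^k,\xi^k)-\nabla\theta_1(x^k)$, and let $\mathbb E_k$ denote expectation conditional on $\xi^0,\dots,\xi^{k-1}$. The standing hypotheses are those of Hu *et al.*

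**Assumption.**

(i) The Lagrangian $\mathcal L(u,\lambda)=\theta(u)-\lambda^T(Ax+By-b)$ has a saddle point $w^*\in\Omega$ with finite value. Every $y$-subproblem has a minimizer, chosen measurably if it is not unique.

(ii) On $\mathcal X$, the gradient $\nabla\theta_1$ is $L$-Lipschitz with $L>0$, and $\theta_1$ is $\mu$-strongly convex with $\mu\ge0$. The value $\mu=0$ means plain convexity.

(iii) $\mathbb E_k[\delta^k]=0$ and $\mathbb E_k\|\delta^k\|^2\le\sigma^2$ for some $\sigma>0$.

By (i), $Ax^*+By^*=b$, and $u^*$ minimizes the separable function $\mathcal L(\cdot,\lambda^*)$ over $\mathcal X\times\mathcal Y$. The $x$-part of this function is $\mu$-strongly convex, so

$$\Gamma(w',w^*)=\theta(u')-\theta(u^*)-(\lambda^*)^T(Ax'+By'-b)\ge\tfrac\mu2\|x'-x^*\|^2\qquad(w'\in\Omega).\tag{2}$$

Finally, fix a number $M$ with $MI\succeq LI+\beta A^TA$ and a number $\eta\ge0$ with $\eta+\mu>0$. For $k\ge-1$ we take

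$$G_{1,k}=(M+\eta_k)I-\beta A^TA,\qquad\eta_k=\eta+\mu(k+1).$$

Thus

$$G_{1,k}\succeq(L+\eta_k)I,\qquad G_{1,k}-\mu I=G_{1,k-1}.\tag{3}$$

This covers both parameter rules of Hu *et al.*:

- **(C)** the convex rule, $\mu=0$ and $\eta_k\equiv\sqrt N$, with $N\ge1$ fixed in advance;
- **(S)** the strongly convex rule, $\mu>0$ and $\eta_k=\mu(k+1)$.

## 3. Theoretical Analysis of SLG-ADMM

Subsection 3.1 contains the main theorem and its consequences in expectation. Subsection 3.2 treats light-tailed noise.

### 3.1 Expected convergence rate

Fix $w\in\Omega$ with $\theta_2(y)<\infty$. Collecting terms in the definition of $\Gamma$ gives $\Gamma(\tilde w^k,w)=T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=\theta_1(x^{k+1})-\theta_1(x)-(\tilde\lambda^k)^TA(x^{k+1}-x),\\
T_2&=\theta_2(y^{k+1})-\theta_2(y)-(\lambda^{k+1})^TB(y^{k+1}-y),\\
T_3&=(\tilde\lambda^k-\lambda)^T(Ax^{k+1}+By-b)+(\lambda^{k+1}-\lambda)^TB(y^{k+1}-y).
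\end{aligned}$$

The two subproblems control $T_1$ and $T_2$. To deal with $T_3$, put

$$p_k=\lambda^k-\lambda,\qquad q_k=B(y^k-y),\qquad z_k=p_k+\beta q_k,\qquad\Phi_k=\frac{\|z_k\|^2}{2\alpha\beta}-p_k^Tq_k.$$

**Lemma 2.** *For every $k\ge0$, we have $\Phi_k\ge0$ and $T_3\le\Phi_k-\Phi_{k+1}$.*

*Proof.* Since $\alpha\le2$, we have $\Phi_k\ge\frac1{4\beta}\|p_k+\beta q_k\|^2-p_k^Tq_k=\frac1{4\beta}\|p_k-\beta q_k\|^2\ge0$. Next,

$$T_3=(p_k-\beta r^k)^T(r^k-q_k)+p_{k+1}^Tq_{k+1}=z_k^Tr^k-\beta\|r^k\|^2-p_k^Tq_k+p_{k+1}^Tq_{k+1}.$$

The multiplier update says that $z_{k+1}=z_k-\alpha\beta r^k$. Hence

$$\frac{\|z_k\|^2-\|z_{k+1}\|^2}{2\alpha\beta}=z_k^Tr^k-\frac{\alpha\beta}2\|r^k\|^2\ge z_k^Tr^k-\beta\|r^k\|^2.\qquad\square$$

Now define the nonnegative quantity

$$V_k(w)=\tfrac12\|x^k-x\|^2_{G_{1,k-1}}+\tfrac12\|y^k-y\|^2_{G_2}+\Phi_k.$$

**Lemma 3.** *For every $k\ge0$,*

$$\Gamma(\tilde w^k,w)\le V_k(w)-V_{k+1}(w)+(x-x^k)^T\delta^k+\frac{\|\delta^k\|^2}{2\eta_k}.\tag{4}$$

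*Proof.* Apply Proposition 1 to each subproblem, with $\varphi$ its first term and $f$ the sum of its two middle terms. At the minimizer, $\nabla f$ equals $-A^T\tilde\lambda^k$ for the $x$-subproblem and $-B^T\lambda^{k+1}$ for the $y$-subproblem. The latter gives at once

$$T_2\le\tfrac12\|y^k-y\|^2_{G_2}-\tfrac12\|y^{k+1}-y\|^2_{G_2}.$$

With $d=x^{k+1}-x^k$, the former gives

$$\big(\nabla\theta_1(x^k)+\delta^k-A^T\tilde\lambda^k\big)^T(x^{k+1}-x)\le\tfrac12\big(\|x^k-x\|^2_{G_{1,k}}-\|x^{k+1}-x\|^2_{G_{1,k}}-\|d\|^2_{G_{1,k}}\big).$$

By Assumption (ii), expanding $\theta_1(x^{k+1})$ from above and $\theta_1(x)$ from below around $x^k$,

$$\theta_1(x^{k+1})-\theta_1(x)\le\nabla\theta_1(x^k)^T(x^{k+1}-x)+\tfrac L2\|d\|^2-\tfrac\mu2\|x^k-x\|^2.$$

Adding the last two inequalities and using (3), we find

$$T_1\le\tfrac12\|x^k-x\|^2_{G_{1,k-1}}-\tfrac12\|x^{k+1}-x\|^2_{G_{1,k}}+(x-x^k)^T\delta^k-d^T\delta^k-\tfrac{\eta_k}2\|d\|^2.$$

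The last two terms sum to at most $\|\delta^k\|^2/(2\eta_k)$. Adding the bounds for $T_1$, $T_2$, and $T_3$ proves (4). □

**Theorem 4 (main theorem).** *On every sample path, and for all $w\in\Omega$,*

$$\Gamma(\bar w_N,w)\le\frac{V_0(w)+S_N(x)}{N+1},\qquad S_N(x)=\sum_{t=0}^N\Big((x-x^t)^T\delta^t+\frac{\|\delta^t\|^2}{2\eta_t}\Big).\tag{5}$$

*In particular, under rule* (C),

$$\begin{aligned}
&\theta(\bar u_N)-\theta(u)+(\bar w_N-w)^TF(w)\\
&\qquad\le\frac{\|w^0-w\|^2_{H_0}}{2(N+1)}+\frac1{N+1}\sum_{t=0}^N(x-x^t)^T\delta^t+\frac1{N+1}\sum_{t=0}^N\frac{\|\delta^t\|^2}{2\sqrt N},
\end{aligned}\tag{6}$$

*where*

$$H_0=\begin{pmatrix}G_{1,0}&0&0\\0&\frac\beta\alpha B^TB+G_2&\frac{1-\alpha}\alpha B^T\\0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I\end{pmatrix}.$$

*Proof.* If $\theta_2(y)=+\infty$, there is nothing to prove. Otherwise, sum (4) over $k=0,\dots,N$, and use $V_{N+1}(w)\ge0$ and the convexity of $\Gamma(\cdot,w)$. This gives (5). Under (C) we have $G_{1,-1}=G_{1,0}$, and

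$$2\Phi_0=\tfrac\beta\alpha\|q_0\|^2+2\tfrac{1-\alpha}\alpha p_0^Tq_0+\tfrac1{\alpha\beta}\|p_0\|^2.$$

So $2V_0(w)=\|w^0-w\|^2_{H_0}$, and (5) reads as (6). □

Inequality (6) is exactly inequality (20) of Hu *et al.* (2024). The matrix $H_0$ serves only to state it in their form. The rest of the paper derives their other theorems.

Let $\rho_N=A\bar x_N+B\bar y_N-b$. Let $e=-\rho_N/\|\rho_N\|$, or a fixed unit vector if $\rho_N=0$. Define

$$\varepsilon_N=\Gamma(\bar w_N,w^*)+\|\rho_N\|,\qquad R=V_0(x^*,y^*,\lambda^*+e).$$

By (2), the single quantity $\varepsilon_N$ controls both errors:

$$\|\rho_N\|\le\varepsilon_N,\qquad|\theta(\bar u_N)-\theta(u^*)|\le(1+\|\lambda^*\|)\,\varepsilon_N.\tag{7}$$

Moreover, $\varepsilon_N=\Gamma(\bar w_N,(x^*,y^*,\lambda^*+e))$. Since (5) holds for all $w$ simultaneously, it applies to this random point, and

$$\varepsilon_N\le\frac{R+S_N(x^*)}{N+1}.\tag{8}$$

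**Corollary 5.** *The errors in* (7) *are bounded in expectation through*

$$\mathbb E[\varepsilon_N]\le\frac{\mathbb E[R]}{N+1}+\begin{cases}\dfrac{\sigma^2}{2\sqrt N}&\text{under (C)},\\[3mm]\dfrac{\sigma^2(1+\ln(N+1))}{2\mu(N+1)}&\text{under (S)}.\end{cases}\tag{9}$$

*Under* (S), *if $B$ has full column rank and smallest singular value $\kappa$, then also*

$$\begin{aligned}
&\mathbb E\big[\|\bar x_N-x^*\|+\|\bar y_N-y^*\|\big]\\
&\qquad\le\Big(1+\frac{\|A\|}\kappa\Big)\sqrt{\frac2\mu\Big(\mathbb E[\theta(\bar u_N)-\theta(u^*)]+\|\lambda^*\|\,\mathbb E\|\rho_N\|\Big)}+\frac{\mathbb E\|\rho_N\|}\kappa.
\end{aligned}\tag{10}$$

*Proof.* At $w=w^*$ the left side of (4) is nonnegative, and $V_k(w^*)\ge\frac L2\|x^k-x^*\|^2$. By induction, each $V_k(w^*)$ is integrable and each $x^k$ is square integrable. Assumption (iii) therefore gives $\mathbb E[S_N(x^*)]\le\sum_{t=0}^N\sigma^2/(2\eta_t)$, and (9) follows from (8).

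By (2), $\|\bar x_N-x^*\|^2\le\frac2\mu\Gamma(\bar w_N,w^*)$. Also $B(\bar y_N-y^*)=\rho_N-A(\bar x_N-x^*)$. Hence

$$\|\bar x_N-x^*\|+\|\bar y_N-y^*\|\le\Big(1+\frac{\|A\|}\kappa\Big)\sqrt{\frac2\mu\Gamma(\bar w_N,w^*)}+\frac{\|\rho_N\|}\kappa.\tag{11}$$

Now use $\Gamma(\bar w_N,w^*)\le\theta(\bar u_N)-\theta(u^*)+\|\lambda^*\|\|\rho_N\|$ and Jensen's inequality to get (10). □

**Remark 6.** (i) Uniformly in $e$, we have $R=\mathcal O(\sqrt N)$ under (C) and $R=\mathcal O(1)$ under (S). The expected rates are therefore $\mathcal O(N^{-1/2})$ and $\mathcal O(\ln N/N)$.

(ii) Inequalities (7), (9), and (10) give (23), (24), (29), (30), and (35) of Hu *et al.*, once three slips in the printed statements are corrected. The vector $e$ is random, so the term containing it needs an expectation. The strongly convex averages should start at $t=0$, as they do in the proof given there. The matrix $H_{1;2\times2}$ is the lower right part of $H_0$, and is printed with an extra factor $\beta$ in one entry.

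### 3.2 High probability performance analysis

We now add the light-tail condition used by Hu *et al.*:

$$\mathbb E_k\big[\exp\{\|\delta^k\|^2/\sigma^2\}\big]\le\exp\{1\}.\tag{12}$$

The next lemma replaces the martingale deviation theorem quoted in their proof. Its statement also follows from Theorem 1.1 of Leskelä and Zhukov (2025), which is proved by reduction to two-point distributions. We use a differential inequality instead, in the spirit of Herbst's argument (see Boucheron *et al.*, 2013).

**Lemma 7.** *If a random vector $\delta$ satisfies $\mathbb E[\delta]=0$ and $\mathbb E\exp\{\|\delta\|^2/\sigma^2\}\le\exp\{1\}$, then $\mathbb E\exp\{v^T\delta\}\le\exp\{\sigma^2\|v\|^2/2\}$ for every vector $v$.*

*Proof.* For $v\ne0$, let $Z=v^T\delta/(\sigma\|v\|)$ and $\psi(s)=\mathbb E\exp\{sZ\}$. Since $\mathbb E\exp\{Z^2\}\le\exp\{1\}$, we may differentiate under the expectation. The inequality $a\le\exp\{a-1\}$ with $a=Z^2-sZ$ gives

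$$\psi''(s)-s\psi'(s)=\mathbb E\big[(Z^2-sZ)\exp\{sZ\}\big]\le\mathbb E\exp\{Z^2-1\}\le1\le\psi(s),$$

where the last step is Jensen's inequality. Thus $(\psi'-s\psi)'\le0$. As $\psi'(0)=0$, we get $\psi'\le s\psi$ for $s\ge0$, and so $\psi(s)\le\exp\{s^2/2\}$. Take $s=\sigma\|v\|$. □

In part (ii) below, the variance of the martingale term is bounded by the error itself. This idea is taken from Kakade and Tewari (2008).

**Theorem 8.** *Assume* (12) *and let $\Theta>0$.*

(i) *Under* (C), *if $\mathcal X$ has finite diameter $D_X$, then with probability at least $1-\exp\{-\Theta^2/2\}-\exp\{-\Theta\}$,*

$$\varepsilon_N\le\frac R{N+1}+\frac{\Theta D_X\sigma}{\sqrt{N+1}}+\frac{\sigma^2}{2\sqrt N}\Big(1+\frac\Theta{N+1}\Big).$$

(ii) *Under* (S), *whether or not $\mathcal X$ is bounded, with probability at least $1-2\exp\{-\Theta\}$,*

$$\varepsilon_N\le\frac1{N+1}\Big(R+V_0(w^*)+\frac\mu2\|x^0-x^*\|^2+\frac{\sigma^2}\mu\big(1+\ln(N+1)+5\Theta\big)\Big).$$

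*Proof.* Suppose that $\zeta_t$ is a function of $\xi^0,\dots,\xi^t$ with $\mathbb E_t\exp\{\zeta_t\}\le1$ for each $t$. Successive conditioning and Markov's inequality give $\Pr\{\sum_{t=0}^N\zeta_t>a\}\le\exp\{-a\}$. We use this twice.

By Lemma 7, for fixed $s>0$ we may take $\zeta_t=s(x^*-x^t)^T\delta^t-\frac12s^2\sigma^2\|x^t-x^*\|^2$. So, with probability at least $1-\exp\{-a\}$,

$$\sum_{t=0}^N(x^*-x^t)^T\delta^t\le\frac{s\sigma^2}2\sum_{t=0}^N\|x^t-x^*\|^2+\frac as.\tag{13}$$

Since $\eta_0/\eta_t\le1$, condition (12) and Jensen's inequality also allow $\zeta_t=\frac{\eta_0}{\eta_t}\big(\|\delta^t\|^2/\sigma^2-1\big)$. So, with probability at least $1-\exp\{-\Theta\}$,

$$\sum_{t=0}^N\frac{\|\delta^t\|^2}{2\eta_t}\le\frac{\sigma^2}2\Big(\sum_{t=0}^N\frac1{\eta_t}+\frac\Theta{\eta_0}\Big).\tag{14}$$

(i) If $D_X=0$, the left side of (13) vanishes. Otherwise choose $a=\Theta^2/2$ and $s=\Theta/(\sigma D_X\sqrt{N+1})$, so that the right side of (13) is at most $\Theta D_X\sigma\sqrt{N+1}$. Insert this bound and (14) into (8).

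(ii) Write $S=S_N(x^*)$. Summing (4) at $w=w^*$ and using (2) gives

$$\frac\mu2\sum_{t=1}^{N+1}\|x^t-x^*\|^2\le V_0(w^*)+S.$$

Choose $a=\Theta$ and $s=\mu/(2\sigma^2)$. When (13) and (14) both hold, it follows that

$$S\le\frac\mu4\|x^0-x^*\|^2+\frac12\big(V_0(w^*)+S\big)+\frac{\sigma^2}{2\mu}\big(1+\ln(N+1)+5\Theta\big).$$

Solve for $S$ and insert the result into (8). □

**Remark 9.** Together with (7), part (i) implies (42) and (43) of Hu *et al.*, where the failure probability is $\exp\{-\Theta^2/3\}+\exp\{-\Theta\}$.

For $\Theta=\max\{2,\ln N\}$, each part holds with probability at least $1-2/N$. The objective error and the constraint violation are then $\mathcal O(\ln N/\sqrt N)$ under (C) and $\mathcal O(\ln N/N)$ under (S). If $B$ has full column rank, (11) shows that the distance to $u^*$ under (S) is $\mathcal O(\sqrt{\ln N/N})$. The last two rates improve on $\mathcal O((\ln N)^2/N)$ and $\mathcal O(\ln N/\sqrt N)$, which are stated without a detailed proof in Remark 8 of that paper.

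## 4. Conclusion

The gap of SLG-ADMM is the sum of one term for each subproblem and a coupling term. When each subproblem keeps its own multiplier, the coupling term telescopes after one square is expanded. This proves the main theorem of Hu *et al.* (2024) with its original constants and without block matrix identities. The resulting one-step inequality serves the convex and strongly convex cases alike, both in expectation and with high probability.
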